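\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\setlist{font=\normalfont,topsep=1ex,parsep=0ex}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{\bfseries A short convergence proof for nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--{\L}ojasiewicz property}
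\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Nonmonotone proximal gradient (NPG) methods minimize the sum of a smooth function and a lower semicontinuous one by means of an average or a max line search. Their iterates are known to converge if the gradient of the smooth part is locally Lipschitz continuous and the objective has the Kurdyka--{\L}ojasiewicz (KL) property at an accumulation point. So far, the two line searches have had separate and fairly long proofs. We give one short, self-contained proof for both. It transfers the KL inequality from the objective values to the reference values of the line search, after which every step length is bounded by a term of a telescoping sum. We do not assume bounded iterates, a continuous objective, or large averaging weights. The rates of convergence follow from the same inequality, and two examples show that two rate assertions of Jia and Wang have to be weakened.
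\par}

\section{Introduction}\label{sec:intro}

This note concerns the composite problem
\begin{equation}\label{eq:Q}\tag{Q}
 \min_{x\in\X}\ q(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\X$, with $f\colon\X\to\R$ continuously differentiable and $g\colon\X\to\R\cup\{+\infty\}$ proper and lower semicontinuous. Neither function needs to be convex.

An NPG method accepts a proximal gradient step once the new objective value lies far enough below a reference value $R_k$. The usual choices are those of Zhang and Hager \cite{ZH} and of Grippo, Lampariello and Lucidi \cite{GLL}:
\[
 R_{k+1}=(1-p_k)R_k+p_kq(x^{k+1})\ \ \text{(average)},\qquad
 R_k=\max_{0\le j\le\min\{m,k\}}q(x^{k-j})\ \ \text{(max)}.
\]
The main results of Jia and Wang \cite[Theorems~3.8 and~4.8]{JW24} say that, for either choice, the whole sequence $\{x^k\}$ converges if $\nabla f$ is locally Lipschitz continuous and $q$ has the KL property at one accumulation point. They require $p_k\ge4/5$ in the first case and continuity of $q$ on its domain in the second. Our aim is a simpler proof of both results, and it will need neither restriction.

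Under local Lipschitz continuity, stationarity of accumulation points was established in \cite{KM,DM}, and convergence of the monotone method in \cite{JKM}. For the average line search, Qian et al.\ \cite{QTPQ-ZH} and Kanzow and Lehmann \cite{KL} prove convergence for any weights bounded away from zero. They partition the indices by comparing $q(x^k)$ with a later reference value, and then solve a recursion for sums of the numbers $\sqrt{R_k-R_{k+1}}$. For the max line search and bounded iterates, the works \cite{QP,QTPQ-GLL,LMS} apply the KL inequality at the iterates that attain the maximum and reach the other iterates through a gap condition. As shown in \cite{QTPQ-GLL,LMS}, a quadratic bound on the one-step increase of $q$ implies their versions of this condition.

The closest work is a second paper of Jia and Wang \cite{JW27}, which treats the max line search without continuity of $q$, bounded iterates, or a partition. It first shows, by an induction backwards from the maximizing indices, that the steps taken from a bounded set tend to zero \cite[Proposition~4.1]{JW27}. It then proves that $R_k$ decreases sufficiently over $m+1$ iterations \cite[Proposition~5.1]{JW27}.

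The common obstacle is that the KL inequality concerns $q(x^k)$, while it is $R_k$ that decreases. We connect the two through the \emph{slack} $s_k:=R_k-q(x^{k+1})$. With $r_k:=R_k-q(\bar x)$, and $m=0$ for the average line search, we show that near the accumulation point $\bar x$
\begin{equation}\label{eq:plan}
 a\|x^{k+1}-x^k\|^2\le s_k\le c\,(r_k-r_{k+m+1})
 \qquad\text{and}\qquad
 \psi'(r_k)\sqrt{s_k}\ge1,
\end{equation}
where $a,c>0$ and $\psi$ is an explicit concave function. Together, these inequalities bound $\|x^{k+1}-x^k\|$ by a multiple of $\psi(r_k)-\psi(r_{k+m+1})$, which telescopes. There is no recursion between steps to solve, no use of Young's inequality, and no maximizing index to follow. Moreover, we prove the upper bound on $s_k$ before anything is known about limits. That the steps tend to zero is then a consequence, so the backward induction is not needed either.

Several ingredients come from earlier work. The upper bound on $s_k$ (Lemma~\ref{lem:window}) is a variant of \cite[Proposition~5.1]{JW27} and rests on the same mechanism; decrease over blocks of iterations goes back at least to Dai \cite{Dai}. The last inequality in \eqref{eq:plan} comes from asking whether a step halves the gap, a device used for monotone schemes by Merlet and Pierre \cite{MP}; see also \cite{FGP}. The splitting of $r_k$ on which it is based appears in the rate analysis of \cite{KL}, after convergence has been proved by other means. The argument that keeps the iterates near $\bar x$ is the standard one from \cite{ABS}. Our contribution is to use the slack and the inequality $\psi'(r_k)\sqrt{s_k}\ge1$ to obtain convergence itself, for both line searches at once. Our comparison with \cite{JW27} covers that paper up to its Proposition~5.1; we have not examined its remaining part and cannot exclude overlap with it.

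Section~\ref{sec:prelim} lists the standard facts that we use. Section~\ref{sec:conv} contains the method and the complete convergence proof, Section~\ref{sec:rates} treats the rates, and Section~\ref{sec:concl} closes with a summary.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$, $B_\rho(x)$ for the closed ball of radius $\rho$ about $x$, and $\dist(0,A):=\inf_{v\in A}\|v\|$, which is $+\infty$ if $A=\emptyset$. A sequence $r_k\downarrow0$ converges \emph{Q-linearly} if $r_{k+1}\le\sigma r_k$ for some $\sigma<1$ and all large $k$. A sequence $x^k\to\bar x$ converges \emph{R-linearly} if $\|x^k-\bar x\|=O(\sigma^k)$ for some $\sigma\in(0,1)$.

The symbol $\partial$ stands for the limiting subdifferential, and $x$ is \emph{M-stationary} for \eqref{eq:Q} if $0\in\partial q(x)$. Only three textbook facts are used without proof.
\begin{enumerate}[(F1)]
\item If $h\colon\X\to\R$ is continuously differentiable and $x\in\dom g$, then $\partial(h+g)(x)=\nabla h(x)+\partial g(x)$, and this set contains $0$ if $x$ minimizes $h+g$ \cite[Proposition~1.30]{Mor}.
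\item If $y^k\to y\in\dom q$, $q(y^k)\to q(y)$ and $\dist(0,\partial q(y^k))\to0$, then $0\in\partial q(y)$ \cite[Proposition~8.7]{RW}.
\item If $\nabla f$ is locally Lipschitz continuous, then it has a Lipschitz constant $L$ on each closed ball, and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$ in that ball.
\end{enumerate}

\begin{definition}\label{def:KL}
Let $\partial q(\bar x)\neq\emptyset$. The function $q$ has the \emph{KL property} at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a continuous concave \emph{desingularization function} $\chi\colon[0,\eta]\to[0,\infty)$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
\[
 \chi'\big(q(x)-q(\bar x)\big)\dist\big(0,\partial q(x)\big)\ge1
 \qquad\text{whenever } x\in U \text{ and } 0<q(x)-q(\bar x)<\eta .
\]
\end{definition}

\section{The NPG Method with a Combined Line Search and Convergence Results}\label{sec:conv}

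Algorithm~\ref{alg:NPG} contains both methods of \cite{JW24}. The choice $m=0$ gives the average line search, and $p_k\equiv1$ gives the max line search. We omit a termination criterion and study infinite sequences.

\begin{algorithm}[ht]
\caption{NPG method with a combined line search}\label{alg:NPG}
\begin{algorithmic}[1]
\REQUIRE $\tau>1$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$, $\delta\in(0,1)$, $p_{\min}\in(0,1]$, $m\in\N$, $x^0\in\dom q$.
\STATE Put $R_0:=M_0:=q(x^0)$.
\FOR{$k=0,1,2,\dots$}
\STATE Pick $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$ and $p_k\in[p_{\min},1]$.
\STATE For $\gamma=\gamma_k^0,\tau\gamma_k^0,\tau^2\gamma_k^0,\dots$, find a \emph{trial point} $y$ that solves
\begin{equation}\label{eq:sub}
 \min_{x\in\X}\ f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\frac\gamma2\|x-x^k\|^2+g(x),
\end{equation}
and stop as soon as
\begin{equation}\label{eq:accept}
 q(y)\le R_k-\delta\frac\gamma2\|y-x^k\|^2 .
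\end{equation}
\STATE Put $\gamma_k:=\gamma$ and $x^{k+1}:=y$.
\STATE Put $M_{k+1}:=\max\{q(x^j)\mid \max\{0,k+1-m\}\le j\le k+1\}$.
\STATE Put $R_{k+1}:=(1-p_k)R_k+p_kM_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[(a)]
\item For some $\beta\in(0,\gamma_{\min})$, the function $g+\frac\beta2\|\cdot\|^2$ is bounded from below.
\item The gradient $\nabla f$ is locally Lipschitz continuous.
\end{enumerate}
\end{assumption}

Part (a) is the prox-boundedness condition used in \cite{JW27}. It holds if $g$ has an affine minorant, so Assumption~\ref{ass} is weaker than the hypotheses of \cite{JW24}. It makes the objective of \eqref{eq:sub} coercive, and hence trial points exist.

From now on, Assumption~\ref{ass} is in force and $\{x^k\}$ is generated by Algorithm~\ref{alg:NPG}. We abbreviate
\[
 q_k:=q(x^k),\qquad d_k:=\|x^{k+1}-x^k\|,\qquad s_k:=R_k-q_{k+1},\qquad a:=\delta\gamma_{\min}/2 .
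\]

\begin{proposition}\label{prop:basic}
The sequence $\{R_k\}$ is nonincreasing, $q_k\le M_k\le R_k$, and
\begin{equation}\label{eq:slack}
 a\,d_k^2\le s_k .
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:slack} follows from \eqref{eq:accept}. If $M_k\le R_k$, which is true for $k=0$, then $M_{k+1}\le\max\{M_k,q_{k+1}\}\le R_k$. The convex combination $R_{k+1}$ therefore satisfies $M_{k+1}\le R_{k+1}\le R_k$.
\end{proof}

The next lemma collects the usual estimates for one proximal gradient step. With $C=\{x^k\}$, it also shows inductively that the algorithm is well defined.

\begin{lemma}\label{lem:step}
For every bounded set $C\subset\X$, there are a closed ball $C'\supset C$ and constants $\bar\gamma,L,b>0$ with the following property. If $x^k\in C$, then the line search in iteration $k$ terminates, $x^{k+1}\in C'$, $\gamma_k\le\bar\gamma$, and
\begin{align}
 q_{k+1}&\le q_k+\tfrac L2d_k^2,\label{eq:increase}\\
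 \dist\big(0,\partial q(x^{k+1})\big)&\le b\sqrt{s_k}.\label{eq:subgrad}
\end{align}
\end{lemma}

\begin{proof}
Let $x^k\in C$, and let $y$ be a trial point for some $\gamma\ge\gamma_{\min}$. Comparing $y$ with $x^k$ in \eqref{eq:sub} gives
\begin{equation}\label{eq:compare}
 f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+\frac\gamma2\|y-x^k\|^2+g(y)\le q_k\le R_0 .
\end{equation}
Since $f$ and $\nabla f$ are bounded on $C$, the left-hand side is at least $\frac{\gamma_{\min}-\beta}{2}\|y\|^2-c_0(1+\|y\|)$, with $c_0$ independent of $k$, $\gamma$ and $y$. Thus all these trial points lie in one closed ball $C'\supset C$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $C'$. By (F3) and \eqref{eq:compare},
\[
 q(y)\le q_k+\frac{L-\gamma}{2}\|y-x^k\|^2 .
\]
As $q_k\le R_k$, the point $y$ is accepted whenever $(1-\delta)\gamma\ge L$. The line search therefore terminates with $\gamma_k\le\bar\gamma:=\max\{\gamma_{\max},\tau L/(1-\delta)\}$, and $y=x^{k+1}$ gives \eqref{eq:increase}. Finally, (F1) shows that
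\[
 \nabla f(x^{k+1})-\nabla f(x^k)-\gamma_k(x^{k+1}-x^k)\in\partial q(x^{k+1}).
\]
This vector has norm at most $(L+\bar\gamma)d_k$, so \eqref{eq:slack} yields \eqref{eq:subgrad} with $b:=(L+\bar\gamma)/\sqrt a$.
\end{proof}

We next show that the reference value falls by a fixed fraction of the slack within $m+1$ iterations; compare \cite[Proposition~5.1]{JW27}.

\begin{lemma}\label{lem:window}
For every bounded set $C\subset\X$, there is a constant $c\ge1$ such that
\begin{equation}\label{eq:window}
 s_k\le c\,(R_k-R_{k+m+1})\qquad\text{whenever } x^k\in C .
\end{equation}
\end{lemma}

\begin{proof}
Applying Lemma~\ref{lem:step} $m$ times, we find a bounded set that contains $x^k,\dots,x^{k+m}$ whenever $x^k\in C$. Let $L$ be the constant of Lemma~\ref{lem:step} for that set, and put $\lambda:=1+L/(2a)$. For $k<j\le k+m$, we have $ad_j^2\le s_j\le R_k-q_{j+1}$, so \eqref{eq:increase} gives
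\[
 R_k-q_j\le R_k-q_{j+1}+\tfrac L2d_j^2\le\lambda\,(R_k-q_{j+1}).
\]
Starting from $s_k=R_k-q_{k+1}\ge0$, we obtain $s_k\le\lambda^m(R_k-q_j)$ for $j=k+1,\dots,k+m+1$. In other words, $s_k\le\lambda^m(R_k-M_{k+m+1})$. Since $R_{k+m}\le R_k$, the update of the reference value gives
\[
 R_k-R_{k+m+1}\ge p_{k+m}(R_k-M_{k+m+1})\ge p_{\min}\lambda^{-m}s_k .\qedhere
\]
\end{proof}

The two lemmas identify the limit of the reference values.

\begin{theorem}\label{thm:stat}
If $\bar x$ is an accumulation point of $\{x^k\}$, then $R_k\downarrow q(\bar x)\in\R$, and $\bar x$ is M-stationary for \eqref{eq:Q}.
\end{theorem}

\begin{proof}
Let $x^k\to_\K\bar x$, and apply both lemmas to the bounded set $\{x^k\mid k\in\K\}$. Lower semicontinuity and $q_k\le R_k$ give $q(\bar x)\le R_*:=\lim_kR_k\le R_0$, so $q(\bar x)$ and $R_*$ are finite. By \eqref{eq:window}, $s_k\to_\K0$. Hence $x^{k+1}\to_\K\bar x$ by \eqref{eq:slack}, and $q_{k+1}=R_k-s_k\to_\K R_*$. Comparing $x^{k+1}$ with $\bar x$ in \eqref{eq:sub}, we get
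\[
 q_{k+1}\le f(x^{k+1})+g(\bar x)+\langle\nabla f(x^k),\bar x-x^{k+1}\rangle+\frac{\bar\gamma}{2}\|\bar x-x^k\|^2\qquad(k\in\K).
\]
In the limit, $R_*\le q(\bar x)$, and so $R_*=q(\bar x)$. Now \eqref{eq:subgrad} and (F2) give $0\in\partial q(\bar x)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\{x^k\}$ be generated by Algorithm~\ref{alg:NPG}, and suppose that $q$ has the KL property at an accumulation point $\bar x$ of $\{x^k\}$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and the whole sequence converges to $\bar x$.
\end{theorem}

\begin{proof}
Take $\eta$, $U$, $\chi$ from Definition~\ref{def:KL}, and take $b$, $c$ from Lemmas~\ref{lem:step} and~\ref{lem:window} for $C=B_1(\bar x)$. Put $r_k:=R_k-q(\bar x)$, so that $r_k\downarrow0$ by Theorem~\ref{thm:stat}. The function
\[
 \psi(t):=2\sqrt{2t}+2b\,\chi(t/2),\qquad\text{with}\quad\psi'(t)=\sqrt{2/t}+b\,\chi'(t/2),
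\]
is continuous, increasing and concave on $[0,\eta]$, and $\psi(0)=0$. Put $\omega:=c(m+1)/\sqrt a$ and choose $\rho\in(0,1]$ with $B_{2\rho}(\bar x)\subset U$. Since $\bar x$ is an accumulation point, there is $k_0$ such that
\begin{equation}\label{eq:k0}
 r_{k_0}<\eta\qquad\text{and}\qquad\|x^{k_0}-\bar x\|+\omega\,\psi(r_{k_0})\le\rho .
\end{equation}

Let $k\ge k_0$ and $x^k\in B_\rho(\bar x)$. By \eqref{eq:slack} and \eqref{eq:window}, $d_k\le\sqrt{cr_k/a}\le\omega\psi(r_k)\le\rho$, so $x^{k+1}\in U$. Suppose that $r_k>0$, and write
\[
 r_k=s_k+\big(q_{k+1}-q(\bar x)\big).
\]
If $s_k\ge r_k/2$, then $\sqrt{2/r_k}\,\sqrt{s_k}\ge1$. Otherwise $r_k/2<q_{k+1}-q(\bar x)\le r_k<\eta$. Since $\chi'$ is nonincreasing, the KL inequality at $x^{k+1}$ and \eqref{eq:subgrad} then give $b\,\chi'(r_k/2)\sqrt{s_k}\ge1$. Either way,
\begin{equation}\label{eq:refKL}
 \psi'(r_k)\sqrt{s_k}\ge1 .
\end{equation}
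Using in turn \eqref{eq:slack}, \eqref{eq:refKL}, \eqref{eq:window} and the concavity of $\psi$, we obtain
\begin{equation}\label{eq:chain}
\begin{aligned}
 \sqrt a\,d_k\le\sqrt{s_k}\le\psi'(r_k)\,s_k
 &\le c\,\psi'(r_k)\,(r_k-r_{k+m+1})\\
 &\le c\,\big(\psi(r_k)-\psi(r_{k+m+1})\big).
\end{aligned}
\end{equation}
If $r_k=0$, then $d_k=0$ and $r_{k+m+1}=0$, so the inequality between the outer terms of \eqref{eq:chain} still holds.

Consequently, if $k_0\le k\le n$ and $x^k,\dots,x^n\in B_\rho(\bar x)$, then telescoping gives
\begin{equation}\label{eq:length}
 \sum_{j=k}^nd_j\le\frac{c}{\sqrt a}\sum_{j=k}^{k+m}\psi(r_j)\le\omega\,\psi(r_k).
\end{equation}
For $k=k_0$, this and \eqref{eq:k0} imply $x^{n+1}\in B_\rho(\bar x)$. By induction, all iterates from $x^{k_0}$ on lie in $B_\rho(\bar x)$, so \eqref{eq:length} holds for all $n\ge k\ge k_0$. The sequence thus has finite length, and its limit is the accumulation point $\bar x$.
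\end{proof}

For $m=0$, Theorem~\ref{thm:main} contains \cite[Theorem~3.8]{JW24}. For $p_k\equiv1$, it contains \cite[Theorem~4.8]{JW24}.

\section{The NPG Methods with Average and Max Line Search and Rate-of-Convergence Analysis}\label{sec:rates}

We keep the notation of the last proof. By \eqref{eq:refKL}, \eqref{eq:window} and \eqref{eq:length}, every $k\ge k_0$ satisfies
\begin{equation}\label{eq:two}
 \|x^k-\bar x\|\le\omega\,\psi(r_k)
 \qquad\text{and, if } r_k>0,\qquad
 r_k-r_{k+m+1}\ge\frac{1}{c\,\psi'(r_k)^2}.
\end{equation}

\begin{theorem}\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, let $\chi(t)=\kappa t^\theta$ with $\kappa>0$ and $\theta\in(0,1]$.
\begin{enumerate}[(i)]
\item If $\theta=1$, then $q(x^k)\le q(\bar x)$ for all large $k$. For the max line search, $R_k=q(\bar x)$ and $x^k=\bar x$ for all large $k$.
\item If $\theta\in[\frac12,1]$, then there is $\sigma\in(0,1)$ such that $r_{k+m+1}\le\sigma r_k$ for all large $k$, and $x^k\to\bar x$ R-linearly. In particular, $\{r_k\}$ converges Q-linearly for the average line search.
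\item If $\theta\in(0,\frac12)$, then $r_k=O\big(k^{-\frac1{1-2\theta}}\big)$ and $\|x^k-\bar x\|=O\big(k^{-\frac{\theta}{1-2\theta}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta=1$. If $k\ge k_0$ and $q_{k+1}>q(\bar x)$, then the KL inequality and \eqref{eq:subgrad} give $\kappa b\sqrt{s_k}\ge1$. This is impossible for large $k$, because $s_k\le cr_k\to0$. For the max line search, it follows that $R_k=M_k\le q(\bar x)$ for large $k$. Then $r_k=0$, and $x^k=\bar x$ by \eqref{eq:two}. This proves (i).

Statements (ii) and (iii) are clear from \eqref{eq:two} if some $r_k$ vanishes, so let $r_k>0$ for all $k$. With $\vartheta:=\min\{\theta,\frac12\}$, both $\psi(t)/t^{\vartheta}$ and $\psi'(t)/t^{\vartheta-1}$ are bounded on $(0,\eta)$. Hence \eqref{eq:two} provides $\xi>0$ such that
\[
 \|x^k-\bar x\|=O(r_k^{\vartheta})\qquad\text{and}\qquad r_k-r_{k+m+1}\ge\xi\,r_k^{2-2\vartheta}\quad(k\ge k_0).
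\]
If $\vartheta=\frac12$, then $0<r_{k+m+1}\le(1-\xi)r_k$, and (ii) follows. Otherwise put $\nu:=1-2\theta>0$. The convexity of $t\mapsto t^{-\nu}$ gives
\[
 r_{k+m+1}^{-\nu}-r_k^{-\nu}\ge\nu\,r_k^{-\nu-1}(r_k-r_{k+m+1})\ge\nu\xi .
\]
Thus $r_k^{-\nu}\ge\nu\xi\lfloor(k-k_0)/(m+1)\rfloor$, and (iii) follows.
\end{proof}

This recovers the rate theorems \cite[Theorems~3.9 and~4.9]{JW24}, except for two assertions. These are one-step Q-linear convergence of $\{R_k\}$ for the max line search, and finite convergence for the average line search when $\theta=1$. Both are false, as the following examples show. Each example satisfies the corresponding hypotheses of \cite{JW24} and works for every $\delta\in(0,1)$. No iterate in either example is stationary.

\begin{example}[Max line search]
Let $f(x)=x^2/2$ and $g=0$ on $\R$, so that $q$ has the KL property at $0$ with $\chi(t)=\sqrt{2t}$. Take $m=1$, $p_k\equiv1$ and $x^0=1$. Let $\gamma_k^0=4/3$ for even $k$ and $\gamma_k^0=1/2$ for odd $k$.

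For even $k$, the first trial point is $x^k/4$. It lowers $q$ by $\frac{15}{32}(x^k)^2$, while \eqref{eq:accept} asks for at most $\frac{3\delta}{8}(x^k)^2$, so it is accepted. For odd $k$, the first trial point is $-x^k$. It is accepted because $R_k=q_{k-1}=8(x^k)^2\ge(\frac12+\delta)(x^k)^2$. Therefore $x^k\to0$, and $R_{k+1}=q_k=q_{k+1}=R_{k+2}>0$ for every odd $k$. The convergence of $\{R_k\}$ is not Q-linear.
\end{example}

\begin{example}[Average line search]
On $\R$, let $f(0)=0$ and
\[
 f(x)=x^2\big(\sin(\pi\ln|x|)-1\big)\quad(x\ne0),\qquad
 g(x)=\begin{cases}0,&|x|\le\frac12,\\ 2,&\frac12<|x|\le1,\\ +\infty,&|x|>1.\end{cases}
\]
The function $f$ is continuously differentiable and $f''$ is bounded on $\R\setminus\{0\}$, so $f'$ is Lipschitz continuous. Since $q\le0=q(0)$ near $0$, Definition~\ref{def:KL} holds vacuously at $0$ with $\chi(t)=t$. Take $m=0$, $p_k\equiv\frac9{10}$, $x^0=1$ and $\gamma_k^0\equiv\gamma:=(\pi-2)/(1-e^{-2})$.

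We claim that $x^k=e^{-2k}$ and $R_k\ge e^{-4k}$ for all $k$. This holds for $k=0$, since $q(1)=1$. If it holds for $k$, then $f'(x^k)=(\pi-2)x^k$, and the gradient step is $y=x^k-f'(x^k)/\gamma=e^{-2(k+1)}$. As $y$ also minimizes $g$, it is the unique solution of \eqref{eq:sub}. It is accepted, because $q(y)=-e^{-4(k+1)}<0$ and
\[
 \tfrac\gamma2|y-x^k|^2=\tfrac12(\pi-2)(1-e^{-2})e^{-4k}<R_k .
\]
Finally, $R_{k+1}\ge\frac1{10}(e^4-9)e^{-4(k+1)}\ge e^{-4(k+1)}$, which proves the claim. Thus $x^k\to0$ and $R_k\to q(0)$, but neither sequence reaches its limit.
\end{example}

\section{Conclusion}\label{sec:concl}

The convergence of the NPG method with either line search follows from two estimates on the slack $s_k=R_k-q(x^{k+1})$. The algorithm bounds $s_k$ from above by a multiple of the decrease of $R_k$ over $m+1$ iterations, and the KL property bounds it from below by $\psi'(r_k)^{-2}$. Finite length and the rates are direct consequences. The type of line search enters only through Proposition~\ref{prop:basic} and Lemma~\ref{lem:window}, so the same proof applies to any other choice of reference values for which these two statements hold.

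\end{document}
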